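\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{enumitem}

\spnewtheorem{assumption}[theorem]{Assumption}{\bfseries}{\itshape}
\spnewtheorem{algorithm}[theorem]{Algorithm}{\bfseries}{\itshape}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\mathrm{prox}}

\begin{document}

\title{Almost Sure Convergence of a \\ Randomized Primal-Dual Algorithm: \\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Convergence Proof for SPDHG}
\institute{}
\maketitle

\begin{abstract}
The Stochastic Primal-Dual Hybrid Gradient (SPDHG) of Chambolle et al.\ (2018) is known to converge almost surely on convex problems, with no smoothness or strong convexity required. We give a short, self-contained proof of this theorem under the usual step size condition. After a change of variable, the mean step of SPDHG is a value of the saddle point operator at a predicted point, and the step brings the iterate closer to that point in mean square. Each of these two facts takes a few lines to check, and together with Doob's convergence theorem they give the result.
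\end{abstract}

\section{Introduction}

A common model in imaging and machine learning is the problem
\begin{equation}\label{min}
  \min_{x\in X}\ \sum_{i=1}^n f_i(A_ix)+g(x).
\end{equation}
Here $X,Y_1,\dots,Y_n$ are finite-dimensional real Hilbert spaces, the maps $A_i:X\to Y_i$ are linear, and $f_i$, $g$ are convex with values in $\mathbb{R}\cup\{\infty\}$. Write $Y=\prod_iY_i$ and $Ax=(A_1x,\dots,A_nx)$, and let $f_i^*$ be the convex conjugate of $f_i$. Primal-dual methods look for a \emph{saddle point} of
\begin{equation}\label{saddle}
  \min_{x\in X}\max_{y\in Y}\ \sum_{i=1}^n\big(\langle A_ix,y_i\rangle-f_i^*(y_i)\big)+g(x),
\end{equation}
that is, a pair $\hat w=(\hat x,\hat y)$ with
\begin{equation}\label{kkt}
  -A^T\hat y\in\partial g(\hat x),\qquad A_i\hat x\in\partial f_i^*(\hat y_i)\quad(1\le i\le n).
\end{equation}

The Primal-Dual Hybrid Gradient (PDHG) \cite{chambollePock} updates all $n$ dual blocks in each iteration. Its stochastic version SPDHG \cite{spdhg} updates a single block, drawn at random. Almost sure convergence of the SPDHG iterates was proved by Alacaoglu, Fercoq \& Cevher \cite{alacaoglu} and by Guti\'errez, Delplancke \& Ehrhardt \cite{gde20}, and was later extended in \cite{adaptive,gde22}. All four proofs start from a one-step inequality of \cite{spdhg} for a Lyapunov function that couples two consecutive iterates. They then have to control the coupling term and, by a separate argument, identify the cluster points.

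In this paper we prove the main theorem of \cite{gde20} without these steps. We show that SPDHG is, in conditional expectation, an inexact proximal point method in the sense of Solodov \& Svaiter \cite{solodov}. This one observation gives both the descent inequality and the optimality of the limit. The change of variable that we use is not new: it is the one behind the algorithms of \cite{acw,purecd,latafat}. The proof quotes only elementary convex analysis and the convergence of nonnegative supermartingales.

Sections~\ref{sec:alg} and~\ref{sec:main} state the algorithm and the theorem. Section~\ref{sec:ske} reduces the theorem to two propositions, which are proved in Section~\ref{sec:conv}. Section~\ref{sec:rel} compares the argument with earlier ones.

\section{Algorithm}\label{sec:alg}

Let $j^0,j^1,\dots$ be independent random indices in $\{1,\dots,n\}$ with $\mathbb{P}(j^k=i)=p_i>0$, and write $\prox_h(b)=\arg\min_a\frac12\|a-b\|^2+h(a)$.

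\begin{algorithm}[SPDHG]\label{alg}
Given $\tau,\sigma_i>0$ and $x^0\in X$, start from $y^0=0$ and $z^0=\bar z^0=0$, and for $k\ge0$ compute
\begin{align*}
  x^{k+1}&=\prox_{\tau g}(x^k-\tau\bar z^k),\\
  y_i^{k+1}&=\begin{cases}
     \prox_{\sigma_if_i^*}(y_i^k+\sigma_iA_ix^{k+1})&\text{if } i=j^k,\\
     y_i^k&\text{if } i\ne j^k,\end{cases}\\
  \delta^k&=A_{j^k}^T(y_{j^k}^{k+1}-y_{j^k}^k),\qquad
  z^{k+1}=z^k+\delta^k,\qquad
  \bar z^{k+1}=z^{k+1}+p_{j^k}^{-1}\delta^k.
\end{align*}
\end{algorithm}

We write $\E_k$ for the expectation conditional on $j^0,\dots,j^{k-1}$. These indices determine $y^k$, $z^k$, $\bar z^k$ and also $x^{k+1}$. Each iterate takes finitely many values, so its expectations are finite sums.

\section{Main Result}\label{sec:main}

The hypotheses and the conclusion are those of (\cite{gde20}, Section~3).

\begin{assumption}\label{assu}
The data and the step sizes are such that:
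\begin{enumerate}
  \item Problem (\ref{saddle}) has a saddle point.
  \item Each of $g,f_1,\dots,f_n$ is proper, convex and lower-semicontinuous.
  \item For $1\le i\le n$,
  \begin{equation}\label{step}
     \tau\sigma_i\|A_i\|^2<p_i.
  \end{equation}
\end{enumerate}
\end{assumption}

\begin{theorem}[Convergence of SPDHG]\label{main}
If Assumption~\ref{assu} holds then, with probability one, the iterates $w^k=(x^k,y^k)$ of Algorithm~\ref{alg} converge to a saddle point of (\ref{saddle}).
\end{theorem}

\section{Sketch of the Proof}\label{sec:ske}

Assumption~\ref{assu} is in force in this section and the next. Give $X\times Y$ the inner product
$$
  \big\langle(x,y),(x',y')\big\rangle_R=\frac{\langle x,x'\rangle}{\tau}+\sum_{i=1}^n\frac{\langle y_i,y_i'\rangle}{p_i\sigma_i},
$$
with norm $\|\cdot\|_R$. The saddle point operator for this inner product is the set-valued map
$$
  M(x,y)=\tau\big(\partial g(x)+A^Ty\big)\times\prod_{i=1}^np_i\sigma_i\big(\partial f_i^*(y_i)-A_ix\big).
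$$
By (\ref{kkt}), $\hat w$ is a saddle point if and only if $0\in M(\hat w)$.

We absorb the extrapolation into the primal variable, and we name the value that block $i$ would receive if it were drawn:
$$
  u^k=x^k-\tau(\bar z^k-z^k),\qquad
  \tilde y_i^k=\prox_{\sigma_if_i^*}(y_i^k+\sigma_iA_ix^{k+1}).
$$
The proof follows the \emph{state} $v^k$ and the \emph{predicted point} $q^k$, defined by
$$
  v^k=(u^k,y^k),\qquad q^k=(x^{k+1},\tilde y^k).
$$
Both are determined by $j^0,\dots,j^{k-1}$. The first proposition contains everything that we need to know about the algorithm.

\begin{proposition}\label{onestep}
Let $\rho=\max_i\,(1-p_i+\tau\sigma_i\|A_i\|^2)$. For all $k\ge0$:
\begin{enumerate}[label=\roman*)]
  \item\label{mean} The mean step $r^k:=v^k-\E_kv^{k+1}$ belongs to $M(q^k)$.
  \item\label{close} $\E_k\|v^{k+1}-q^k\|_R^2\le\rho\,\|v^k-q^k\|_R^2$.
\end{enumerate}
\end{proposition}

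With $\rho=0$, these two statements would describe the proximal point iteration $v^{k+1}=(I+M)^{-1}v^k$. Thus $\rho$ measures a relative error, and the step size condition (\ref{step}) says exactly that $\rho<1$. This is enough for convergence.

\begin{proposition}\label{limit}
Almost surely, $(v^k)_{k\in\mathbb{N}}$ and $(q^k)_{k\in\mathbb{N}}$ converge to one and the same saddle point.
\end{proposition}

\begin{proof}[of Theorem~\ref{main}]
The primal part of $q^k$ is $x^{k+1}$ and the dual part of $v^k$ is $y^k$. Hence $(x^k,y^k)$ converges almost surely to the saddle point given by Proposition~\ref{limit}. \qed
\end{proof}

\section{Proof of Convergence}\label{sec:conv}

We use the following textbook facts. Let $h$ be proper, convex and lower-semicontinuous, and let $\lambda>0$. Then $h^*$ has the same three properties, $\partial h$ is monotone and has a closed graph, and $\prox_{\lambda h}$ is well defined, with
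\begin{equation}\label{prox}
  a=\prox_{\lambda h}(b)\iff b-a\in\lambda\,\partial h(a);
\end{equation}
see \cite{bauschke}. We also use Doob's theorem that a nonnegative supermartingale has a finite limit almost surely (\cite{williams}, Chapter~11).

\subsection{Proof of Proposition~\ref{onestep}}

Fix $k$ and put $d=\tilde y^k-y^k$. By induction $z^k=A^Ty^k$, so that
$$
  x^{k+1}=\prox_{\tau g}(u^k-\tau A^Ty^k).
$$
If $j^k=i$, which has conditional probability $p_i$, then
\begin{equation}\label{move}
  u^{k+1}=x^{k+1}-\frac{\tau}{p_i}A_i^Td_i,\qquad y_i^{k+1}=y_i^k+d_i=\tilde y_i^k,
\end{equation}
and the other dual blocks do not move.

\begin{proof}[of part \ref{mean}]
Averaging (\ref{move}) gives $\E_ku^{k+1}=x^{k+1}-\tau A^Td$ and $\E_ky_i^{k+1}=y_i^k+p_id_i$. Therefore, by (\ref{prox}),
\begin{align*}
  u^k-\E_ku^{k+1}&=(u^k-\tau A^Ty^k-x^{k+1})+\tau A^T\tilde y^k\in\tau\big(\partial g(x^{k+1})+A^T\tilde y^k\big),\\
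  y_i^k-\E_ky_i^{k+1}&=p_i(y_i^k-\tilde y_i^k)\in p_i\sigma_i\big(\partial f_i^*(\tilde y_i^k)-A_ix^{k+1}\big).
\end{align*}
These are the components of the inclusion $r^k\in M(q^k)$. \qed
\end{proof}

\begin{proof}[of part \ref{close}]
By (\ref{move}), the primal part of $v^{k+1}-q^k$ is $-\tau p_i^{-1}A_i^Td_i$ when $j^k=i$. Its $i$-th dual block is $0$ when $j^k=i$, and $-d_i$ otherwise. Hence
\begin{equation}\label{second}
\begin{aligned}
  \E_k\|v^{k+1}-q^k\|_R^2
  &=\sum_{i=1}^n\frac{\tau}{p_i}\|A_i^Td_i\|^2+\sum_{i=1}^n(1-p_i)\frac{\|d_i\|^2}{p_i\sigma_i}\\
  &\le\sum_{i=1}^n\big(\tau\sigma_i\|A_i\|^2+1-p_i\big)\frac{\|d_i\|^2}{p_i\sigma_i}
  \le\rho\,\|v^k-q^k\|_R^2,
\end{aligned}
\end{equation}
because the dual part of $v^k-q^k$ is $-d$. \qed
\end{proof}

\subsection{Proof of Proposition~\ref{limit}}

The graph of $M$ is closed, since those of $\partial g$ and $\partial f_i^*$ are. Moreover $M$ is monotone:
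\begin{equation}\label{mono}
  \langle r-r',w-w'\rangle_R\ge0\qquad\text{for } r\in M(w),\ r'\in M(w').
\end{equation}
Indeed, the weights in $M$ cancel those in the inner product, the subdifferentials contribute nonnegative terms, and the linear part contributes $\langle A^T(y-y'),x-x'\rangle-\langle A(x-x'),y-y'\rangle=0$.

\begin{proof}[of Proposition~\ref{limit}]
Let $\hat w$ be a saddle point. Expanding the two squares on the left about $q^k$ gives
\begin{multline*}
  \|v^{k+1}-\hat w\|_R^2-\|v^k-\hat w\|_R^2\\
  =\|v^{k+1}-q^k\|_R^2-\|v^k-q^k\|_R^2-2\langle v^k-v^{k+1},q^k-\hat w\rangle_R.
\end{multline*}
Apply $\E_k$. The inner product becomes $\langle r^k,q^k-\hat w\rangle_R$, which is nonnegative by (\ref{mono}) because $r^k\in M(q^k)$ and $0\in M(\hat w)$. Proposition~\ref{onestep}~\ref{close} then yields
\begin{equation}\label{fejer}
  \E_k\|v^{k+1}-\hat w\|_R^2\le\|v^k-\hat w\|_R^2-(1-\rho)\|v^k-q^k\|_R^2.
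\end{equation}
As $\rho<1$, Doob's theorem shows that $\|v^k-\hat w\|_R$ converges almost surely. Taking expectations in (\ref{fejer}) and summing over $k$, we also get
$$
  (1-\rho)\,\E\sum_{k=0}^\infty\|v^k-q^k\|_R^2\le\|v^0-\hat w\|_R^2,
$$
so $v^k-q^k\to0$ almost surely.

Let $\mathbf{D}$ be a countable dense subset of the nonempty set of saddle points. Outside a single null set, $v^k-q^k\to0$ and $\|v^k-e\|_R$ converges for every $e\in\mathbf{D}$. Fix such an outcome. By Proposition~\ref{onestep}~\ref{close} and Jensen's inequality,
$$
  \|r^k\|_R\le\|v^k-q^k\|_R+\|\E_k(v^{k+1}-q^k)\|_R\le2\|v^k-q^k\|_R\to0.
$$
The sequence $(v^k)$ is bounded, so a subsequence converges to some $w^*$. Along this subsequence $(q^k,r^k)\to(w^*,0)$. Since the graph of $M$ is closed, $0\in M(w^*)$, and $w^*$ is a saddle point. For $e\in\mathbf{D}$, the same subsequence shows that $\lim_k\|v^k-e\|_R=\|w^*-e\|_R$, whence
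$$
  \limsup_{k\to\infty}\|v^k-w^*\|_R\le2\|w^*-e\|_R.
$$
By density the right-hand side can be made arbitrarily small. Thus $v^k\to w^*$, and therefore $q^k\to w^*$. \qed
\end{proof}

\section{Relation to Other Work}\label{sec:rel}

\subsection{Alacaoglu et al.\ (2019) and Guti\'errez et al.\ (2020)}\label{sec:old}

The proofs in \cite{alacaoglu,gde20} are built on the quantity
$$
  \Delta^k=\|w^k-\hat w\|_R^2-2\sum_{i=1}^n\frac{\langle A_i(x^k-\hat x),y_i^k-y_i^{k-1}\rangle}{p_i}+\sum_{i=1}^n\frac{\|y_i^k-y_i^{k-1}\|^2}{p_i\sigma_i}.
$$
It originates in \cite{spdhg}, where convergence is obtained in terms of Bregman distances. Passing from $\Delta^k$ to convergence of the iterates takes four steps:
\begin{enumerate}[label=(\alph*)]
  \item the one-step inequality for $\Delta^k$ (\cite{spdhg}, Lemma~4.4; \cite{alacaoglu}, Lemma~4.1), which is proved in an appendix of \cite{alacaoglu} and quoted in \cite{gde20};
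  \item a lower bound for the quadratic forms in that inequality (\cite{spdhg}, Lemma~4.2);
  \item the Robbins--Siegmund lemma, followed by a proof that the two sums in $\Delta^k$ tend to zero;
  \item a fixed point description of the iteration that identifies the cluster points, through one operator on a larger space in \cite{alacaoglu} and through $n$ operators in \cite{gde20}.
\end{enumerate}
Here (a) is replaced by Proposition~\ref{onestep} and one expansion of squares. Steps (b) and (c) reduce to Doob's theorem, since (\ref{fejer}) contains only squared norms. Step (d) reduces to the closedness of a graph, since the inclusion $r^k\in M(q^k)$ already covers every block, drawn or not. The use of a countable dense set to obtain a single null set is standard; we take it, as \cite{gde20} does, from Combettes \& Pesquet (\cite{combettesPesquet}, Proposition~2.3).

\subsection{Alacaoglu et al.\ (2020, 2022)}

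The closest work on the algebraic side concerns the algorithm PURE-CD \cite{purecd}, which builds on a form of PDHG used by Latafat et al.\ \cite{latafat}. In the variables $(u^k,y^k)$, SPDHG is the dense version of PURE-CD stated, for scalar blocks, in (\cite{acw}, Algorithm~1). Lemma~3.1 of \cite{acw} uses the norm $\|\cdot\|_R$ and condition (\ref{step}) to show that the dual increments are square summable. A similar primal correction and weighted distance appear in RandProx \cite{randprox}. We therefore claim no novelty for the variable $u^k$, for the norm, or for the existence of an inequality like (\ref{fejer}).

What differs is the way in which the inequality is reached and used. In \cite{acw} it comes from combining a primal and a dual prox-inequality and tracking the function values and bilinear terms until they cancel. For almost sure convergence, \cite{acw} refers to (\cite{purecd}, Theorem~1). That theorem rests on a Lyapunov function containing function values. For dense data its extrapolation factor is $1/\min_ip_i$, which agrees with that of SPDHG when the sampling is uniform. In our proof, (\ref{second}) is the only estimate specific to the algorithm, and it involves neither the functionals nor a saddle point. It is remarked in \cite{purecd} that random extrapolation prevents the use of analyses based on monotone operators. Proposition~\ref{onestep} shows that such an analysis does apply to the mean step.

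\subsection{Solodov \& Svaiter (1999)}

Without the expectations, the two parts of Proposition~\ref{onestep} define a hybrid proximal extragradient step \cite{solodov} with unit step size and no enlargement of the operator. Our derivation of (\ref{fejer}) is the argument of \cite{solodov} with $\E_k$ inserted. This is possible because $q^k$ is known before $j^k$ is drawn, and the inner product is linear in the step. The proximal point view of deterministic PDHG, in a metric that involves $A$, is due to He \& Yuan \cite{heYuan}, and a stochastic block version was developed by Valkonen \cite{valkonen}. An abstract stochastic scheme for monotone inclusions is studied in \cite{madariaga}. The contribution of the present paper is Proposition~\ref{onestep}, which to our knowledge has not been stated before, and the resulting proof.

\subsection{Guti\'errez et al.\ (2022) and Chambolle et al.\ (2023)}

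Chambolle et al.\ \cite{adaptive} treat adaptive step sizes in separable Hilbert spaces. They streamline steps (b) and (c) of Section~\ref{sec:old} by using that $\Delta^k\ge0$ along every path, but all four steps remain. Guti\'errez et al.\ (\cite{gde22}, Theorem~1) follow the same four steps to obtain almost sure weak convergence for arbitrary sampling, assuming that the proximity operators are weakly sequentially continuous. The argument of Section~\ref{sec:conv} gives this result as well, without the continuity assumption. Two changes are needed.

First, suppose that iteration $k$ updates the blocks in a random set $\mathbb{S}^k$. The sets are independent and identically distributed with $p_i=\mathbb{P}(i\in\mathbb{S}^k)>0$, and the auxiliary variables are $z^k=A^Ty^k$ and $\bar z^{k+1}=z^{k+1}+\sum_{i\in\mathbb{S}^k}p_i^{-1}A_i^T(y_i^{k+1}-y_i^k)$. The step size condition of \cite{gde22} says that, for some $\beta\in[0,1)$ and all $d\in Y$,
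\begin{equation}\label{eso}
  \tau\,\E\Big\|\sum_{i\in\mathbb{S}^k}p_i^{-1}A_i^Td_i\Big\|^2\le\beta\sum_{i=1}^n\frac{\|d_i\|^2}{\sigma_i}.
\end{equation}
The conditional means of $u^{k+1}$ and $y^{k+1}$ are as before, so Proposition~\ref{onestep}~\ref{mean} still holds. The left-hand side of (\ref{eso}) replaces the first sum in (\ref{second}), so part~\ref{close} holds with $\rho=1-(1-\beta)\min_ip_i<1$.

Second, let $X$ and the $Y_i$ be separable Hilbert spaces, with each $A_i$ bounded. The proof of Proposition~\ref{limit} is unchanged up to the extraction of a subsequence. The operator $M$ is the sum of a subdifferential and a bounded skew operator, so it is maximally monotone and its graph is sequentially closed for the weak$\,\times\,$strong topology \cite{bauschke}. Hence any two weak sequential cluster points $a,b$ of the bounded sequence $(v^k)$ are saddle points. For $e,e'\in\mathbf{D}$ the difference $\|v^k-e\|_R^2-\|v^k-e'\|_R^2$ converges, which forces $\langle a-b,e-e'\rangle_R=0$. Letting $e\to a$ and $e'\to b$ gives $a=b$. Thus, almost surely, $v^k$, $q^k$ and $w^k$ converge weakly to a saddle point.

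\section{Conclusions}

In the variables $(u^k,y^k)$, SPDHG is a proximal point method in the mean, with squared relative error at most $\max_i(1-p_i+\tau\sigma_i\|A_i\|^2)$. The usual step size condition is the requirement that this number be less than one. Almost sure convergence for general convex functionals then follows from one expansion of squares and Doob's theorem.

\end{document}
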